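\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite,graphicx}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sg}{\sigma_\gamma}

\begin{document}

\title{A Short Convergence Proof and a Corrected Error Bound for Differentially Private Energy Trading}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained analysis of the private energy trading algorithm of Cao and Chen on a connected undirected network. Their convergence theorem asserts that the iterates are asymptotically unbiased and obey a mean-square error bound. We prove the first assertion in full, on a step size interval at least three times as long as theirs. On the same interval, we compute the limiting mean-square error exactly. The proof uses one quadratic form and one fixed point. The second assertion cannot be proved as stated, because it is false for all sufficiently small step sizes whenever noise is present. Within our interval, we prove it in two cases: when the step size exceeds an explicit threshold whose constant is optimal, and when the noise is redrawn at each iteration. The privacy guarantee of the original algorithm is unaffected.
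\end{abstract}

\section{Introduction}

\subsection{Background}
\IEEEPARstart{P}{rosumers} in a peer-to-peer (P2P) energy market can compute their equilibrium bids by exchanging estimates with neighbours, but these messages reveal their demands. Cao and Chen \cite{cao} protect the demands by letting each prosumer add one Laplace variable to its payoff coefficient before the iterations start. Their Theorem~1 states that the algorithm is differentially private. Their main result, Theorem~2, states that the estimates converge in expectation to the Nash equilibrium, with an explicit bound on the limiting mean-square error.

The proof of that result passes to an eigenbasis of the network Laplacian, introduces two auxiliary constants, estimates two Schur complements, and then runs a second-moment recursion. None of these steps is needed. Since the noise is drawn once, the algorithm solves a fixed linear system, and both moments can be read off its solution. Doing so also shows that the stated error bound needs a correction.

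\subsection{Related Work}
The market model comes from the energy sharing games in \cite{chen19,chen20}. Uniqueness of the equilibrium for such a game was shown in \cite{chen19}. The noiseless iteration is a discrete form of the consensus and projection flow of Shi et al.\ \cite{shi}.

The simplest related convergence argument known to us is due to Kar et al.\ \cite[Lemma~5 and Theorem~6]{kar}. Assuming observability, they show by a null-space argument that a Laplacian plus a block-diagonal Gram matrix is positive definite. They then analyze a recursion for the mean, with fresh noise and decaying steps, and treat the variance by stochastic approximation. The positivity argument in Step~2 of our proof is theirs, and we reproduce it in full.

On the privacy side, the Laplace mechanism and its post-processing property are standard \cite{dwork}. Ye et al.\ \cite{ye} perturb the messages in every round of an aggregative game. Wang et al.\ \cite{wang} randomize a projection-based algorithm for quadratic network games; we rely on the description of that work in \cite{cao}. Chen and Shi \cite{chenshi} perturb payoffs once and compare the perturbed equilibrium with the original one, and we take the same point of view. For average consensus, Nozari et al.\ \cite{nozari} show that privacy rules out exact convergence, and that one-shot perturbation minimizes the variance within their family of algorithms. Proposition~\ref{prop:fail}(b) is a standard two-point version of their obstruction. Table~\ref{tab:compare} compares the convergence proofs.

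\begin{table*}[t]
\centering
\caption{Comparison of Convergence Arguments}
\label{tab:compare}
\resizebox{\textwidth}{!}{%
\begin{tabular}{c|ccccc}
\hline
Ref. & Noise & Unique solution & Stability & Mean & Second moment\\ \hline
\cite{cao} & Drawn once & Taken as known & Eigenbasis, two Schur complements & Matrix series & Recursion (cross term omitted)\\
\cite{kar} & Redrawn & Assumed & Null-space argument & Recursion & Stochastic approximation\\
This paper & Drawn once & Proved by one summation & Null-space argument & Read off the limit & Read off the limit (exact)\\ \hline
\end{tabular}}
\end{table*}

\subsection{Contribution and Organization}
All results concern a connected undirected network. There are two contributions.
\begin{enumerate}
\item \textit{A Short Proof with the Exact Error:} Under a step size condition weaker than that of \cite{cao}, we identify the limit of the algorithm for every value of the noise. Convergence in expectation and the exact mean-square error follow immediately. The quadratic form that proves stability, evaluated at the error of the limit, also gives a corrected error bound. The proof needs no moment recursion and no earlier convergence theorem.
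\item \textit{The Scope of the Stated Bound:} We do not prove the error bound of \cite[Theorem~2]{cao} in its stated generality, because it is false. Under our step size condition, we prove it above an explicit threshold, and we prove it without the threshold if the noise is redrawn. For sufficiently small steps, no private algorithm satisfies it for all demands.
\end{enumerate}

Section~\ref{sec:game} sets up the game. Section~\ref{sec:alg} presents the algorithm and the results, whose proofs are in the appendices. Section~\ref{sec:case} works out two examples, and Section~\ref{sec:con} concludes.

\emph{Notations}: We write $\|\cdot\|$ for the Euclidean norm and its operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\otimes$ for the Kronecker product. The symbols $e_i$, $\one$ and $\mathbf{I}_n$ stand for a coordinate vector, the all-ones vector and the identity matrix. The law $\mathrm{Lap}(0,2\sg^2)$ has density $e^{-|s|/\sg}/(2\sg)$, mean zero and variance $2\sg^2$.

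\section{Peer-to-peer Energy Trading Game}
\label{sec:game}

\subsection{Mathematical Model}
There are $I\ge2$ prosumers. Prosumer $i$ has a private demand $d_i$ and a cost coefficient $c_i>0$. It submits a bid $b_i\in\R$ and buys $q_i=b_i-a\pi$, where $a>0$ is the market sensitivity and the price $\pi$ is fixed by $\sum_iq_i=0$. Its cost is $c_i(d_i-q_i)^2+\pi q_i$. Up to a positive factor and terms free of $b_i$, the negative of this cost is
\begin{equation}
\Gamma_i(b)=-\tfrac12b_i^2+\beta_ib_i+\nu_ib_i\sum\nolimits_{j\ne i}b_j,
\end{equation}
where, with $t_i=ac_i(I-1)>0$,
\begin{equation}\label{eq:coef}
\beta_i=\frac{ac_iI}{t_i+1}\,d_i,\qquad
\nu_i=\frac{2t_i-(I-2)}{2(I-1)(t_i+1)}.
\end{equation}
The number $\nu_i$ is written $\mu_{ij}$ in \cite{cao}.

Put $f_i=e_i-\nu_i(\one-e_i)$, and let $G$ be the $I\times I$ matrix with rows $f_i^\top$. Each $\Gamma_i$ is strictly concave in $b_i$, with derivative $\beta_i-f_i^\top b$. Hence $b^*$ is a Nash equilibrium exactly when
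\begin{equation}\label{eq:NE}
Gb^*=\beta .
\end{equation}
Theorem~\ref{thm:main} includes the fact that $G$ is invertible. Let $\overline f$ and $\underline f$ be the largest and the smallest of the norms $\|f_i\|$.

\subsection{Communication Network}
The prosumers communicate over a connected undirected graph with edge set $\mathcal E$ and neighbour sets $N_i$. Each edge has weight $\omega$, where $0<\omega\le1/(1+\max_i|N_i|)$. Let $L$ be $\omega$ times the graph Laplacian. Denote its second smallest and largest eigenvalues by $\underline\lambda$ and $\overline\lambda$. Connectivity gives $\underline\lambda>0$, and Gershgorin's theorem gives $\overline\lambda\le2\omega\max_i|N_i|<2$.

These conditions are implicit in \cite{cao}. The analysis there uses an orthonormal eigenbasis of $L$, and assumption A1 below presupposes $\underline\lambda>0$.

\section{Privacy-preserving Nash Equilibrium Seeking}
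\label{sec:alg}

\subsection{Algorithm Description}
\begin{definition}[Differential privacy \cite{dwork}]
Two demand vectors are \emph{$\mu$-adjacent} if they differ in at most one entry, and by at most $\mu$. A random output $\mathcal M(d)$ is \emph{$\varepsilon$-differentially private} if
\[
\PP[\mathcal M(d)\in S]\le e^\varepsilon\,\PP[\mathcal M(d')\in S]
\]
for all $\mu$-adjacent $d,d'$ and all measurable $S$.
\end{definition}

Algorithm~\ref{alg} is Algorithm~2 of \cite{cao}. We omit its stopping test in order to take limits. Prosumer $i$ holds an estimate $y_i(k)\in\R^I$ of the whole bid vector. The initial estimates are deterministic. They and all parameters are chosen independently of $d$.

\begin{algorithm}[h]
\caption{Private Equilibrium Seeking \cite{cao}}\label{alg}
\begin{algorithmic}[1]
\STATE Draw independent $\gamma_1,\dots,\gamma_I\sim\mathrm{Lap}(0,2\sg^2)$, once.
\FOR{$k=0,1,2,\dots$ and every prosumer $i$}
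\STATE Exchange estimates with $N_i$ and set
\begin{align}
y_i(k+1)={}&y_i(k)-\omega\sum\nolimits_{j\in N_i}[y_i(k)-y_j(k)]\nonumber\\
&-\alpha f_i[f_i^\top y_i(k)-\beta_i-\gamma_i].\label{eq:update}
\end{align}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Stack the estimates into $y(k)\in\R^{I^2}$, and let $F$ be the $I^2\times I$ block-diagonal matrix with blocks $f_i$. Then \eqref{eq:update} reads $y(k+1)=Qy(k)+\alpha F(\beta+\gamma)$, where
\begin{equation}\label{eq:Q}
Q=\mathbf I_{I^2}-L\otimes\mathbf I_I-\alpha FF^\top .
\end{equation}
The matrix $Q$ is symmetric, so its spectral radius $m$ equals $\|Q\|$.

\subsection{Proof of Properties}
We start with the privacy guarantee, which needs no change.

\begin{theorem}[{\cite[Theorem~1]{cao}}]\label{thm:dp}
Let $\varepsilon,\mu>0$ and $A=\max_i ac_iI/(t_i+1)$. If $\sg\ge A\mu/\varepsilon$, then $(y(0),\dots,y(K))$ is $\varepsilon$-differentially private for every $K$.
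\end{theorem}

Appendix~\ref{app:dp} recalls the standard argument. For convergence, \cite{cao} makes the following assumption, whose second term is read as $+\infty$ when $\overline f=\underline f$.

\emph{A1}: $\displaystyle 0<\alpha<\min\Big\{\frac{2-\overline\lambda}{3\overline f^2},\ \frac{\underline\lambda\,\underline f^2}{2(\overline f^4-\underline f^4)}\Big\}$.

\smallskip
Under A1, \cite[Theorem~2]{cao} asserts for every $i$ that
\begin{align}
\lim_{k\to\infty}\E[y_i(k)]&=b^*,\label{eq:mean}\\
\lim_{k\to\infty}\E\|y_i(k)-b^*\|^2&\le V:=\frac{2\alpha^2I\sg^2\overline f^2}{1-m^2}.\label{eq:stated}
\end{align}
We use only the following consequence of A1.

\emph{A2}: $0<\alpha<(2-\overline\lambda)/\overline f^2$.

\begin{theorem}\label{thm:main}
The matrix $G$ is invertible. If A2 holds, then $m<1$, and for every $i$ and every initial state,
\begin{equation}\label{eq:limit}
y_i(k)\to b^*+G^{-1}\gamma
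\end{equation}
for every value of $\gamma$ and in mean square. Consequently \eqref{eq:mean} holds, and
\begin{equation}\label{eq:exact}
\lim_{k\to\infty}\E\|y_i(k)-b^*\|^2=2\sg^2\|G^{-1}\|_F^2\le\frac{2\alpha\sg^2}{1-m}.
\end{equation}
In particular, \eqref{eq:stated} holds if, in addition, $\alpha I\overline f^2\ge2$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The equality in \eqref{eq:exact} decides whether \eqref{eq:stated} is true in any given instance. It also shows that the limiting error depends on neither the step size nor the network.

The derivation of \eqref{eq:stated} in \cite[Appendix~C]{cao} omits the cross term between the current error and the noise. This is legitimate for noise that is redrawn at each iteration. Under that reading, the convergence theorem of \cite{cao} holds in full.

\begin{proposition}\label{prop:fresh}
Suppose A2 holds. Replace $\gamma_i$ in \eqref{eq:update} by $\gamma_i(k)\sim\mathrm{Lap}(0,2\sg^2)$, independent over all $i$ and $k$. Then \eqref{eq:mean} and \eqref{eq:stated} hold.
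\end{proposition}

The proof is in Appendix~\ref{app:fresh}. Theorem~\ref{thm:dp} does not apply to this variant. In fact, no way of adding noise gives both the privacy guarantee and \eqref{eq:stated} throughout A1.

\begin{proposition}\label{prop:fail}
Fix $a$, $c_1,\dots,c_I$, the weighted network, and $\sg,\varepsilon,\mu>0$. For all sufficiently small $\alpha>0$, A1 holds and:
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg} violates \eqref{eq:stated} for every $d$ and every $i$.
\item[(b)] Every algorithm for which each $y_1(k)$ is $\varepsilon$-differentially private has $\limsup_k\E\|y_1(k)-b^*\|^2>V$ for some $d$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:fail}.

\section{Case Studies}
\label{sec:case}

\subsection{A Market Solvable by Hand}
Take $I\ge3$, the complete graph with $\omega=1/I$, and $ac_i=(I-2)/(2I-2)$ for all $i$. Then $\nu_i=0$, $G=\mathbf I_I$ and $\overline f=\underline f=\overline\lambda=\underline\lambda=1$. Assumption A1 becomes $0<\alpha<1/3$, and the limiting error \eqref{eq:exact} is $2I\sg^2$.

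On the $j$th coordinates of the $I$ estimates, $Q$ acts as $\one\one^\top/I-\alpha e_je_j^\top$. This matrix has rank two. Restricting it to the span of $\one$ and $e_j$ shows that its nonzero eigenvalues are the roots of
\begin{equation}\label{eq:roots}
(1-s)(s+\alpha)=\alpha/I .
\end{equation}
The roots have opposite signs and sum to $1-\alpha>0$. Hence $m$ is the positive root, and $m>1-\alpha$.

For $I=3$ and $\alpha=7/30$, we get $m=14/15$ and
\[
V=\tfrac{147}{58}\sg^2<6\sg^2=\lim_{k\to\infty}\E\|y_i(k)-b^*\|^2 .
\]
This is an explicit counterexample to \eqref{eq:stated} under A1. By continuity, it survives small changes of the $c_i$ that make $\overline f\ne\underline f$. The corrected bound in \eqref{eq:exact} equals $7\sg^2$ here.

Next, fix $\rho\in(0,2)$ and take $\alpha=\rho/I$, so that $\alpha I\overline f^2=\rho$. As $I\to\infty$, A1 eventually holds and $m\to1$. By \eqref{eq:roots},
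\[
\frac{V}{2I\sg^2}=\frac{\alpha^2}{1-m^2}=\frac{\rho(m+\alpha)}{1+m}\to\frac\rho2<1 .
\]
Thus the constant $2$ in the last sentence of Theorem~\ref{thm:main} cannot be lowered.

\subsection{The Six-prosumer Market}
The base case of \cite{cao} has $I=6$, $a=100$, $0.015\le c_i\le0.03$, a complete graph with $\omega=0.1$, and $\alpha=0.4$. Here $\overline\lambda=0.6$ and $\overline f^2=1+5(13/80)^2<1.14$, so A2 holds. Moreover $\alpha I\overline f^2>2.4$. Theorem~\ref{thm:main} therefore confirms both \eqref{eq:mean} and \eqref{eq:stated} for this case.

\section{Conclusion}
\label{sec:con}
On a connected undirected network and under A2, the algorithm of \cite{cao} converges to the equilibrium of the game with coefficients $\beta+\gamma$. Two findings follow.
\begin{enumerate}
\item The limit is unbiased, and its mean-square error is $2\sg^2\|G^{-1}\|_F^2$. Tuning the step size or the network does not reduce this error.
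\item The bound stated in \cite{cao} holds when $\alpha I\overline f^2\ge2$ and fails for sufficiently small $\alpha$. The bound $2\alpha\sg^2/(1-m)$ holds throughout A2.
\end{enumerate}
Directed networks and constrained bids are not covered and are left for future work.

\appendices

\section{Proof of Theorem~\ref{thm:dp}}
\label{app:dp}
Adjacent demands give $\|\beta-\beta'\|_1\le A\mu$ by \eqref{eq:coef}. At any point $w$, the ratio of the densities of $\beta+\gamma$ and $\beta'+\gamma$ is therefore
\[
e^{(\|w-\beta'\|_1-\|w-\beta\|_1)/\sg}\le e^{A\mu/\sg}\le e^\varepsilon .
\]
The trajectory is a function of $\beta+\gamma$, and this function does not depend on $d$. Integrating over the preimage of $S$ gives the claim. \hfill$\square$

\section{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\emph{Step 1: $G$ is invertible.} Let $v\in\R^I$ have average entry $s$. Then
\[
f_i^\top v=(1+\nu_i)(v_i-s)+\big(1-(I-1)\nu_i\big)s .
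\]
By \eqref{eq:coef}, the two coefficients are $\frac{I(2t_i+1)}{2(I-1)(t_i+1)}$ and $\frac{I}{2(t_i+1)}$, and both are positive. If $Gv=0$, each $v_i-s$ is thus a negative multiple of $s$. These differences sum to zero, so $s=0$ and then $v=0$.

\emph{Step 2: $m<1$.} For $x=(x_1,\dots,x_I)$ with $x_i\in\R^I$, definition \eqref{eq:Q} gives
\begin{equation}\label{eq:form}
\|x\|^2-x^\top Qx=\omega\!\!\sum_{\{i,j\}\in\mathcal E}\!\!\|x_i-x_j\|^2+\alpha\sum_i(f_i^\top x_i)^2 .
\end{equation}
If the right side vanishes, connectivity makes all $x_i$ equal to one vector $v$ with $Gv=0$, so $x=0$. The right side is also at most $(\overline\lambda+\alpha\overline f^2)\|x\|^2$, and $\overline\lambda+\alpha\overline f^2<2$ by A2. Hence $|x^\top Qx|<\|x\|^2$ for all $x\ne0$. Since $Q$ is symmetric, $m<1$.

\emph{Step 3: The limit.} Put $z=G^{-1}\gamma$ and $y^\infty=\one\otimes(b^*+z)$. By \eqref{eq:NE}, $f_i^\top(b^*+z)=\beta_i+\gamma_i$ for all $i$, so $y^\infty$ is a fixed point of \eqref{eq:update}. Therefore
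\[
\|y(k)-y^\infty\|\le m^k\|y(0)-y^\infty\| .
\]
The last norm has a finite second moment, so \eqref{eq:limit} holds both pointwise and in mean square. The first two moments of $y_i(k)-b^*$ thus converge to those of $z$:
\[
\E z=0,\qquad \E\|z\|^2=2\sg^2\|G^{-1}\|_F^2 .
\]

\emph{Step 4: The bound.} Take $x=\one\otimes z$ in \eqref{eq:form}. The left side is at least $(1-m)I\|z\|^2$, and the right side equals $\alpha\|\gamma\|^2$. Since $\E\|\gamma\|^2=2I\sg^2$, taking expectations gives
\[
\E\|z\|^2\le\frac{2\alpha\sg^2}{1-m}=\frac{1+m}{\alpha I\overline f^2}\,V .
\]
This proves \eqref{eq:exact}, and it gives \eqref{eq:stated} when $\alpha I\overline f^2\ge2$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:fresh}}
\label{app:fresh}
Let $\delta(k)=y(k)-\one\otimes b^*$. Since $\one\otimes b^*$ is fixed by the noiseless update,
\[
\delta(k)=Q^k\delta(0)+\alpha\sum\nolimits_{j=0}^{k-1}Q^jF\gamma(k-1-j).
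\]
The first term is the mean. It tends to zero because $m<1$, which proves \eqref{eq:mean}. The other terms are independent and centred, so the $i$th block satisfies
\[
\E\|\delta_i(k)\|^2=\|(Q^k\delta(0))_i\|^2+\alpha^2\sum_{j=0}^{k-1}\E\|(Q^jF\gamma(0))_i\|^2 .
\]
The $j$th expectation is at most $2I\sg^2\overline f^2m^{2j}$. Hence the limit exists and is at most $V$. \hfill$\square$

\section{Proof of Proposition~\ref{prop:fail}}
\label{app:fail}
Both upper limits in A1 are positive, so we may fix $\alpha_0$ satisfying A1. The matrix $Q$ is affine in $\alpha$, so $m(\alpha)=\|Q\|$ is convex. Also $m(0)=1$, and $m(\alpha_0)<1$ by Theorem~\ref{thm:main}. For $0<\alpha\le\alpha_0$, it follows that
\[
1-m(\alpha)^2\ge1-m(\alpha)\ge\frac{\alpha}{\alpha_0}\big(1-m(\alpha_0)\big).
\]
Thus $V\to0$ as $\alpha\to0$. Note that $V$ does not depend on $d$.

(a) The exact error in \eqref{eq:exact} is positive and depends on neither $\alpha$ nor $d$. It therefore exceeds $V$ for small $\alpha$.

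(b) Fix $d$ and put $d'=d+\mu e_1$. Their equilibria are distinct by \eqref{eq:coef} and \eqref{eq:NE}. Call the distance between them $2r$, and let $S$ be the open ball of radius $r$ about the equilibrium for $d$. Let $\eta_k$ be the larger of the mean-square errors of $y_1(k)$ under $d$ and under $d'$. Markov's inequality and privacy give
\[
1-\frac{\eta_k}{r^2}\le\PP_d[y_1(k)\in S]\le e^\varepsilon\PP_{d'}[y_1(k)\in S]\le\frac{e^\varepsilon\eta_k}{r^2}.
\]
Hence $\eta_k\ge r^2/(1+e^\varepsilon)$ for every $k$. For one of $d$ and $d'$, the upper limit of the error is at least this constant. The constant depends on neither the algorithm nor $\alpha$, so it exceeds $V$ for small $\alpha$. \hfill$\square$

\begin{thebibliography}{10}

\bibitem{cao}
Y.~Cao and Y.~Chen, ``A differentially private energy trading mechanism approaching social optimum,'' arXiv:2410.04787. All references are to the version of October 2024.

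\bibitem{chen19}
Y.~Chen, S.~Mei, F.~Zhou, S.~H. Low, W.~Wei, and F.~Liu, ``An energy sharing game with generalized demand bidding: Model and properties,'' arXiv:1904.07829, 2019.

\bibitem{chen20}
Y.~Chen, C.~Zhao, S.~H. Low, and S.~Mei, ``Approaching prosumer social optimum via energy sharing with proof of convergence,'' arXiv:2006.10332, 2020.

\bibitem{shi}
G.~Shi, B.~D.~O. Anderson, and U.~Helmke, ``Network flows that solve linear equations,'' \emph{IEEE Trans. Autom. Control}, 2017, arXiv:1510.05176.

\bibitem{kar}
S.~Kar, J.~M.~F. Moura, and K.~Ramanan, ``Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication,'' \emph{IEEE Trans. Inf. Theory}, 2012. Numbering as in arXiv:0809.0009.

\bibitem{dwork}
C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, no.~3--4, pp.~211--407, 2014.

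\bibitem{ye}
M.~Ye, G.~Hu, L.~Xie, and S.~Xu, ``Differentially private distributed Nash equilibrium seeking for aggregative games,'' \emph{IEEE Trans. Autom. Control}, pp.~2451--2458, 2022, arXiv:1911.10514.

\bibitem{wang}
L.~Wang, K.~Ding, Y.~Leng, X.~Ren, and G.~Shi, ``Differentially private Nash equilibrium seeking in quadratic network games,'' \emph{IEEE Trans. Control Netw. Syst.}, 2024.

\bibitem{chenshi}
Y.~Chen and G.~Shi, ``Differentially private games via payoff perturbation,'' arXiv:2303.11157, 2023.

\bibitem{nozari}
E.~Nozari, P.~Tallapragada, and J.~Cort\'es, ``Differentially private average consensus: Obstructions, trade-offs, and optimal algorithm design,'' \emph{Automatica}, 2017, arXiv:1512.09039.

\end{thebibliography}

\end{document}
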